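\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MASK}{\mathrm{MASK}}
\newcommand{\LSE}{\mathcal{L}_{\mathrm{SE}}}
\newcommand{\etot}{\varepsilon_{\mathrm{tot}}}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\hs}{\widehat{s}}

\title{A Short Proof of Parallel-In-Time Acceleration\\ for Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

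\begin{document}
\maketitle

\begin{abstract}
Absorbing discrete diffusion models generate a sample through a long sequence of unmasking steps. Yao, Zhou, Han, Huang and Sugiyama recently showed that, under a Dobrushin-type condition, Picard iteration reduces this sequence to $O(\log(d\log S)\cdot\log d)$ parallel rounds for $d$ tokens and vocabulary size $S$. We give a short, self-contained proof of their theorem. One induction, which runs through all blocks and all Picard rounds, shows that the parallel sampler returns the same sample as sequential $\tau$-leaping with high probability. The sequential error bound, which the original proof imports, follows from a telescoping sum of entropies and a one-coordinate estimate. The proof needs no boundedness of the learned score, and it lowers the space bound from $\widetilde O(d^2S)$ to $\widetilde O(d^2\log S)$.
\end{abstract}

\section{Introduction}

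Absorbing discrete diffusion~\cite{austin} generates categorical data by starting from a masked sequence and gradually revealing its tokens. A standard sampler is $\tau$-leaping~\cite{gillespie,campbell}, whose worst-case guarantees require a number of sequential steps roughly linear in the dimension~\cite{liang,dmitriev}. Yao et al.~\cite{yao} group these steps into blocks and solve each block by Picard iteration. Their main result \cite[Theorem~4.2]{yao} is that polylogarithmically many rounds of score evaluations then suffice. Their proof, the only one we know of, combines a series expansion of the Picard residuals, a coupling argument across blocks, and a continuous-time convergence theorem of Liang et al.~\cite{liang}. The sampler itself is a finite recursion, which leads us to ask:
\begin{center}
\textit{Can the guarantee be read off directly from a single step of the sampler?}
\end{center}

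\subsection{Our contributions}
We show that it can. The algorithm and the theorem are due to \cite{yao}, and our contribution is the proof.
\begin{itemize}[leftmargin=2em]
\item We bound the parallelization error of the whole run by \emph{one induction}, with no auxiliary lemmas (Theorem~\ref{thm:picard}).
\item We replace the imported sequential theorem by a direct discrete-time calculation (Proposition~\ref{prop:seq}). Its only tools are basic properties of entropy and KL divergence.
\item Together these give the full complexity theorem, with one assumption fewer and with explicit constants (Theorem~\ref{thm:main}). Table~\ref{tab:results} compares the two statements.
\end{itemize}

\begin{table}[t]
\footnotesize
\renewcommand\arraystretch{1.5}
\centering
\caption{Two analyses of Picard $\tau$-leaping at total variation accuracy $\varepsilon$.}
\label{tab:results}
\medskip
\begin{tabular}{|c|c|c|c|c|}
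\hline
Analysis & Time Complexity & Space Complexity & Bounded score & Sequential error\\
\hline
\cite[Theorem 4.2]{yao} & $O\big(\log\frac{d\log S}{\varepsilon^2}\cdot\log\frac d\varepsilon\big)$ & $\widetilde O(d^2S/\varepsilon^2)$ & assumed & from \cite{liang}\\
\hline
\rowcolor{blue!15}
Theorem~\ref{thm:main} here & $O\big(\log^2\frac d\varepsilon\big)$ & $\widetilde O(d^2\log S/\varepsilon^2)$ & not needed & proved directly\\
\hline
\end{tabular}
\end{table}

\subsection{Technical Overview: From Series Expansion to a Single Invariant}

The proof in \cite{yao} compares \emph{consecutive Picard iterates} inside one block. It establishes a stability lemma for first-hitting truncation on whole proposal histories, and unrolls the resulting Volterra inequality into a sum over ordered tuples. It then counts the tuples, passes to a Cauchy limit and estimates the tail of an exponential series. Finally, it joins the blocks by a union bound over the first disagreement and inverts the factorial bound to choose the depth.

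Two observations remove these steps. First, first-hitting truncation is the repeated use of one operation, ``fill the coordinates that are still masked'', whose stability is immediate. Hence the expected Hamming distance $e_k(j)$ between the $k$-th iterate and the \emph{sequential trajectory} at step $j$ obeys
\[
e_{k+1}(j+1)\le e_{k+1}(j)+b_j\,e_k(j),
\]
where $b_j$ is the sensitivity of step $j$. This rule preserves the bound $e_k(j)\le 2^{-k}d\prod_{\ell<j}(1+2b_\ell)$. Second, that bound decreases in $k$, and each block starts from the last iterate of the previous one. So the bound also survives every change of block, and the blocks need no separate treatment.

For the sequential error, the chain rule splits the KL divergence of one step into two parts. The dependence between tokens revealed together is bounded by a drop in conditional entropy, and these drops telescope. The remaining part concerns a single coordinate, where the score entropy loss appears after two lines of algebra.

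\subsection{Other Related Work}

\paragraph{Picard iteration and parallel sampling.}
The weight in our invariant is a discrete form of Bielecki's exponentially weighted norm~\cite{bielecki}, and two-index error recurrences are standard in the analysis of parareal methods~\cite{gander}. Picard samplers for continuous distributions appear in \cite{shih,acv}. Measuring the error against the fixed point is also familiar; see, for example, \cite[Lemma~12]{adh}. In discrete spaces, Liu and Yin~\cite{liuyin} simulate single-site dynamics by fixed-point iteration with shared randomness under a Dobrushin-type condition. We apply these ideas to first-hitting truncation and carry one estimate across all block restarts.

\paragraph{Sequential masking samplers.}
The first guarantee for absorbing $\tau$-leaping is due to Liang et al.~\cite{liang}. Dmitriev, Huang and Wei~\cite{dmitriev} removed the boundedness assumption for variants of $\tau$-leaping and obtained $\widetilde O(d\log S)$ steps or better, using a change of measure in continuous time. Controlling simultaneous unmasking by increments of information comes from \cite{licai,chen,lavenant}; Wainwright~\cite{wainwright} develops this for independently revealed coordinates. Proposition~\ref{prop:seq} uses the same idea, and we claim no novelty for its rate.

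\section{Preliminaries on Discrete Diffusion Models}
\label{sec:prelim}

This section fixes the model. Throughout, $d,S\ge2$, logarithms are natural, and $d_H$ is the Hamming distance on $([S]\cup\{\MASK\})^d$. We write $H$ for entropy and $I$ for mutual information. The chain rules, the data processing inequality and Pinsker's inequality $\TV\le\sqrt{\KL/2}$ can be found in \cite{cover}.

\subsection{Masking Diffusion}
Let $X\sim\mu_0$ be a clean sample in $[S]^d$. The forward process replaces each coordinate by $\MASK$ at an independent exponential time of rate one. This is the schedule of \cite[Theorem~2]{liang}, on which the complexity theorem of \cite{yao} rests. Let $q_t$ be the law at time $t$, so that $q_0=\mu_0$. A coordinate is still visible at time $t$ with probability $\alpha_t=e^{-t}$.

If $i$ is masked in $z$, let $\pi_i(c\mid z)$ be the probability that $X^i=c$ given that $X$ agrees with the visible coordinates of $z$. The score, which is the reverse rate of writing $c$ at $i$, equals
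\[
s_t(i,c\mid z)=a_t\,\pi_i(c\mid z),\qquad a_t=\frac{\alpha_t}{1-\alpha_t}.
\]

\subsection{Score Entropy}
A learned score $\hs_t\ge0$ is assessed by the score entropy loss~\cite{lou,liang}
\[
\LSE(\hs_t)=\E_{z\sim q_t}\sum_{i:\,z^i=\MASK}D_t(i,z),
\qquad
D_t(i,z)=\sum_{c\in[S]}\Big(\hs_t-s_t+s_t\log\frac{s_t}{\hs_t}\Big)(i,c\mid z)\ \ge0 .
\]

\section{Parallel Sampling for Absorbing Discrete Diffusion Models: Algorithm~\ref{alg:picard}}
\label{sec:alg}

We now recall the sampler of \cite{yao}, in notation suited to a step-by-step analysis.

\begin{algorithm}[ht]
\caption{Picard $\tau$-leaping of Yao et al.~\cite{yao}}
\label{alg:picard}
\begin{algorithmic}[1]
\REQUIRE Initial state $Z_0$; $N$ blocks of $M$ cells; depth $K$; seeds $\omega_0,\dots,\omega_{NM-1}$.
\ENSURE An early-stopped sample $\widehat Z$.
\STATE $x\gets Z_0$
\FOR{$u=0,M,\dots,(N-1)M$}
  \STATE $Z^{(0)}_j\gets x$ for $u\le j\le u+M$
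  \FOR{$k=0$ to $K-1$}
    \STATE Compute $C_j(Z^{(k)}_j)$ for $u\le j<u+M$ \textbf{in parallel}
    \STATE $Z^{(k+1)}_j\gets x\oplus C_u(Z^{(k)}_u)\oplus\cdots\oplus C_{j-1}(Z^{(k)}_{j-1})$ for $u\le j\le u+M$ \textbf{in parallel}
  \ENDFOR
  \STATE $x\gets Z^{(K)}_{u+M}$
\ENDFOR
\RETURN $\widehat Z=x$
\end{algorithmic}
\end{algorithm}

\paragraph{Discretization scheme.}
Take any grid $T=t_0>\dots>t_J=\eta>0$ with $J=NM$ cells, whose widths $\Delta_j=t_j-t_{j+1}$ are at most $h\le1$. Our $J,N,K$ are called $N_{\mathrm{fine}},N_{\mathrm{block}},K_p$ in \cite{yao}. Abbreviate $\alpha_j=\alpha_{t_j}$ and $a_j=a_{t_j}$. In the exact process, a coordinate that is masked at time $t_j$ is visible at time $t_{j+1}$ with probability
\[
r_j=\frac{\alpha_{j+1}-\alpha_j}{1-\alpha_j}=(e^{\Delta_j}-1)\,a_j .
\]
Since $r_j\le-\log(1-r_j)=\log\frac{1-\alpha_j}{1-\alpha_{j+1}}$, we have
\begin{equation}\label{eq:mass}
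\sum_{j<J}\Delta_ja_j\ \le\ \sum_{j<J}r_j\ \le\ \log\frac1{1-e^{-\eta}}\ \le\ \Lambda:=\log\Big(1+\frac1\eta\Big).
\end{equation}

\paragraph{Local proposals.}
Given a state $z$, cell $j$ draws independent Poisson counts with means $\Delta_j\hs_{t_j}(i,c\mid z)$, one for each masked coordinate $i$ and each token $c$. The proposal set $C_j(z)$ contains $(i,c)$ if that count is one and all other counts at $i$ are zero. The counts are a deterministic function of $z$ and a seed $\omega_j$. The seeds are independent of each other and of $Z_0$, and every Picard round reuses them.

\paragraph{First-hitting truncation.}
Let $z\oplus C$ be obtained from $z$ by writing $c$ at coordinate $i$ whenever $(i,c)\in C$ and $z^i=\MASK$. Evaluated from left to right, Line~6 gives each masked coordinate of $x$ its earliest proposed token. This is exactly the first-hitting truncation of \cite{yao}, where it is computed by a prefix scan. Thus the Picard iterates of a block and the sequential $\tau$-leaping trajectory $(Z_j)_{0\le j\le J}$ satisfy
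\begin{equation}\label{eq:steps}
Z^{(k+1)}_{j+1}=Z^{(k+1)}_j\oplus C_j\big(Z^{(k)}_j\big),
\qquad\qquad
Z_{j+1}=Z_j\oplus C_j(Z_j).
\end{equation}
We run both samplers from the same $Z_0$ with the same seeds.

\section{Theoretical Guarantees}

We state the assumptions, then bound the parallelization error, and then derive the total complexity.

\subsection{Assumptions}
We use Assumptions~4.1 and~4.3 of \cite{yao}. Their Assumption~4.2, which bounds $|\log\hs_t|$, is not needed.

\begin{assumption}[\bf Score estimation error]\label{ass:score}
$\sum_{j<J}\Delta_j\,\LSE(\hs_{t_j})\le\esc^2$.
\end{assumption}

\begin{assumption}[\bf Normalized event switching]\label{ass:switch}
For some constant $L_\star$, every cell $j$, and all states $z,z'$ that the samplers can reach,
\[
\E_{\omega_j}\big|C_j(z)\,\triangle\,C_j(z')\big|\le b_j\,d_H(z,z'),
\qquad\text{where } b_j=L_\star\,\Delta_ja_j\,e^{-\Delta_ja_j}.
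\]
\end{assumption}

By \eqref{eq:mass}, the total propagation mass $G=\sum_{j<J}b_j$ is at most $L_\star\Lambda$.

\subsection{Picard Convergence}
\label{sec:picard}

Our first result compares the final outputs of the two samplers.

\begin{theorem}[\bf Picard convergence across all blocks]\label{thm:picard}
Under Assumption~\ref{ass:switch}, for all $N,M,K$ and any law of $Z_0$,
\[
\mathbb P\big(\widehat Z\ne Z_J\big)\le\E\,d_H\big(\widehat Z,Z_J\big)\le d\,2^{-K}e^{2G}.
\]
\end{theorem}

The bound does not depend on the number or the width of the blocks. The proof is in Appendix~\ref{app:picard}.

\begin{remark}\label{rem:factorial}
The factorial rate $E_0e^BB^K/K!$ of \cite[Theorem~4.1]{yao}, for one block of mass $B$ and initial residual $E_0$, is not needed for the complexity theorem. The same induction gives it too, without the factor $e^B$; see Appendix~\ref{app:factorial}.
\end{remark}

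\subsection{Total Complexity of Algorithm~\ref{alg:picard}}
\label{sec:total}

It remains to compare the sequential sampler with the data. The next statement takes the place of the theorem that \cite{yao} imports from \cite{liang}.

\begin{proposition}[\bf Convergence of sequential $\tau$-leaping]\label{prop:seq}
Under Assumption~\ref{ass:score}, if $Z_0\sim q_T$, then
\[
\KL\big(q_\eta\,\|\,\Law(Z_J)\big)\le2\esc^2+dh\,(\log S+2\Lambda).
\]
\end{proposition}

It holds on every grid of mesh at most $h$, including the uniform one. The proof is in Appendix~\ref{app:seq}.

Let $\nu_{\mathrm{pic}}$ be the law of $\widehat Z$. Let $A_\eta$ be a completion map, that is, any map into $[S]^d$ that fixes the states without masks, and write $A_\eta\#$ for the pushforward.

\begin{theorem}[\bf Complexity of Picard $\tau$-leaping]\label{thm:main}
Suppose Assumptions~\ref{ass:score} and~\ref{ass:switch} hold, and start Algorithm~\ref{alg:picard} from $q_T$ or from the fully masked state. Then
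\begin{equation}\label{eq:total}
\TV(\mu_0,A_\eta\#\nu_{\mathrm{pic}})\le
d\eta+de^{-T}+\esc+\sqrt{\tfrac12dh(\log S+2\Lambda)}+d\,2^{-K}e^{2L_\star\Lambda}.
\end{equation}
In particular, let $\etot\in(0,1]$ and $\esc\le\etot/5$, and use the uniform grid with
\[
\eta=\frac{\etot}{5d},\quad T=\Lambda,\quad N=\lceil\Lambda\rceil,\quad
M=\Big\lceil\frac{13\,d(\log S+2\Lambda)}{\etot^2}\Big\rceil,\quad
K=\Big\lceil\frac{(2L_\star+1)\Lambda}{\log2}\Big\rceil .
\]
Then $\TV(\mu_0,A_\eta\#\nu_{\mathrm{pic}})\le\etot$. The algorithm takes $NK=O(\log^2(d/\etot))$ parallel rounds of score evaluations and uses space $O(dM)=O(dJ/N)=\widetilde O(d^2\log S/\etot^2)$.
\end{theorem}

Here $\eta=\Theta(\etot/d)$, each of $T,N,K$ is $O(\log(d/\etot))$, and $J=\widetilde O(d\log S/\etot^2)$. These choices meet every parameter bound in \cite[Theorem~4.2]{yao}, so that theorem follows. The hypothesis $\esc=O(\etot)$ is also theirs; it appears in the full statement in their appendix. As in \cite{yao}, space counts the words that store the states of a block. The proof is in Appendix~\ref{app:main}.

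\begin{remark}
The right side of \eqref{eq:total} decreases as $T$ or $K$ grows and as $h$ shrinks. It therefore also covers the longer horizon and the finer grid used in \cite{yao}. Since it does not involve $N$, placing all $J$ cells in one block gives $O(\log(d/\etot))$ rounds, as those authors remark.
\end{remark}

\section{Discussion and Conclusion}

The complexity of Picard $\tau$-leaping follows from looking at one cell at a time. A weighted Hamming error controls the parallelization, and a telescoping entropy controls the discretization. The event-switching condition remains the substantive hypothesis, and our proof does not say which trained models satisfy it. It is used once, averaged over the pair formed by a Picard iterate and the sequential state, so that average is a natural quantity to measure in practice.

\appendix

\section{Proofs of results in Section~\ref{sec:picard}}

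\subsection{Proof of Theorem~\ref{thm:picard}}
\label{app:picard}

\begin{proof}
In the block that starts at index $u$, put $e_k(j)=\E\,d_H(Z^{(k)}_j,Z_j)$ for $0\le k\le K$ and $u\le j\le u+M$.

Two states $z\oplus C$ and $z'\oplus C'$ can differ at $i$ only if $z$ and $z'$ differ at $i$ or some $(i,c)$ lies in $C\triangle C'$. Hence $d_H(z\oplus C,z'\oplus C')\le d_H(z,z')+|C\triangle C'|$. Apply this to \eqref{eq:steps}. The states $Z^{(k)}_j$ and $Z_j$ are functions of $Z_0,\omega_0,\dots,\omega_{j-1}$, so the pair is independent of $\omega_j$, and Assumption~\ref{ass:switch} gives
\begin{equation}\label{eq:pascal}
e_{k+1}(j+1)\le e_{k+1}(j)+b_j\,e_k(j).
\end{equation}

Let $W_j=d\prod_{\ell=0}^{j-1}(1+2b_\ell)$. We claim that $e_k(j)\le2^{-k}W_j$ in every block. We use induction on the block, then on $k$, then on $j$.
\begin{itemize}[leftmargin=2em]
\item If $k=0$, then $e_0(j)\le d\le W_j$.
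\item If $j=u$, then $Z^{(k)}_u$ is the block input. In the first block its error is zero. In a later block it is the $K$-th iterate of the previous block at $u$, so its error is at most $2^{-K}W_u\le2^{-k}W_u$.
\item Every other case follows from \eqref{eq:pascal}, because $2^{-k-1}W_j+b_j2^{-k}W_j=2^{-k-1}W_{j+1}$.
\end{itemize}
At the end of the last block, the claim reads $\E\,d_H(\widehat Z,Z_J)\le2^{-K}W_J\le d\,2^{-K}e^{2G}$. Distinct states have Hamming distance at least one, which gives the bound on the probability.
\end{proof}

\subsection{Proof of Remark~\ref{rem:factorial}}
\label{app:factorial}

In the setting of \cite[Theorem~4.1]{yao}, both samplers enter one block at the same state $x$, and the rates are normalized so that $\sum_c\hs_t(i,c\mid z)=a_t$. Put $B_j=\sum_{u\le\ell<j}b_\ell$, $B=B_{u+M}$ and $E_0=\max_j\E\,d_H(Z^{(1)}_j,x)$. We show that $e_k(j)\le E_0B_j^k/k!$.

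A coordinate masked in $x$ is still masked at step $j$ with probability $\prod_{u\le\ell<j}(1-\Delta_\ell a_\ell e^{-\Delta_\ell a_\ell})$, both in $Z_j$ and in $Z^{(1)}_j$. So $e_0(j)=\E\,d_H(Z_j,x)=\E\,d_H(Z^{(1)}_j,x)\le E_0$. Also $e_k(u)=0$. The inductive step is \eqref{eq:pascal} together with $B_j^{k+1}+(k+1)b_jB_j^k\le(B_j+b_j)^{k+1}$. \qed

\section{Proofs of results in Section~\ref{sec:total}}

\subsection{Proof of Proposition~\ref{prop:seq}}
\label{app:seq}

\begin{proof}
Let $Y_j$ be the forward process at time $t_j$. Superscripts select coordinates, with ${<}i$ for those before $i$ and $-i$ for all but $i$. Define the one-coordinate error
\[
R_{j,i}(z)=\KL\big(\Law(Y^i_{j+1}\mid Y_j=z)\,\big\|\,\Law(Z^i_{j+1}\mid Z_j=z)\big).
\]
Given $Z_j$, the coordinates of $Z_{j+1}$ are independent. Data processing and the chain rule, applied to the pairs $(Y_j,Y_{j+1})$ and $(Z_j,Z_{j+1})$, therefore give
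\begin{equation}\label{eq:chain}
\KL\big(q_{t_{j+1}}\|\Law(Z_{j+1})\big)\le\KL\big(q_{t_j}\|\Law(Z_j)\big)
+\sum_{i=1}^d I\big(Y^i_{j+1};Y^{<i}_{j+1}\mid Y_j\big)+\sum_{i=1}^d\E\,R_{j,i}(Y_j).
\end{equation}
The divergence is zero at $j=0$, so it suffices to sum the last two terms over $j$. In both sums we use $(1-\alpha_j)r_j=\alpha_{j+1}-\alpha_j\le h$.

\emph{Dependence between coordinates.}
If $Y^i_j$ is visible, it determines $Y^i_{j+1}$. Otherwise, which has probability $1-\alpha_j$, the variable $Y^i_{j+1}$ equals $X^i$ with probability $r_j$ and $\MASK$ with probability $1-r_j$. Which case occurs depends only on the masking time of $i$, which is independent of $X$ and of the other masking times. Hence
\begin{align*}
I\big(Y^i_{j+1};Y^{<i}_{j+1}\mid Y_j\big)
&=(1-\alpha_j)\,r_j\,I\big(X^i;Y^{<i}_{j+1}\mid Y^{-i}_j\big)\\
&\le h\,I\big(X^i;Y^{-i}_{j+1}\mid Y^{-i}_j\big)
=h\Big[H\big(X^i\mid Y^{-i}_j\big)-H\big(X^i\mid Y^{-i}_{j+1}\big)\Big].
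\end{align*}
The last equality holds because $Y^{-i}_j$ arises from $Y^{-i}_{j+1}$ by further independent masking. The sum over $j$ telescopes to at most $h\log S$, so these terms contribute at most $dh\log S$ in total.

\emph{One coordinate.}
If $z^i$ is visible, then $R_{j,i}(z)=0$. Suppose $z^i=\MASK$, and drop $j,i,z$ from the notation. Put $\lambda=\Delta\sum_c\hs(c)$ and $\kappa=e^\Delta-1$. Since $\Delta\le1$, we have $\Delta\le\kappa\le\min\{2\Delta,\Delta e^\Delta\}$.

The exact process writes $c$ with probability $r\pi(c)=\kappa s(c)$ and keeps the mask with probability $1-r$. The sampler writes $c$ with probability $\Delta\hs(c)e^{-\lambda}$ and keeps the mask with probability at least $e^{-\lambda}$. Using $\log(1-r)\le-r$ and $r=\kappa\sum_cs(c)$, we get
\begin{align*}
R&\le\lambda+(1-r)\log(1-r)+r\log\frac\kappa\Delta+\kappa\sum_cs(c)\log\frac{s(c)}{\hs(c)}\\
&\le\kappa\sum_c\hs(c)-r+r^2+r\Delta+\kappa\sum_cs(c)\log\frac{s(c)}{\hs(c)}
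\ =\ \kappa D+r(r+\Delta).
\end{align*}
On average $Y_j$ has $d(1-\alpha_j)$ masked coordinates, so
\[
\sum_{i=1}^d\E\,R_{j,i}(Y_j)\le2\Delta_j\LSE(\hs_{t_j})+d(1-\alpha_j)r_j(r_j+\Delta_j)
\le2\Delta_j\LSE(\hs_{t_j})+2dh\,r_j .
\]
By Assumption~\ref{ass:score} and \eqref{eq:mass}, the sum over $j$ is at most $2\esc^2+2dh\Lambda$. Adding the two contributions to \eqref{eq:chain} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Since $A_\eta\#\mu_0=\mu_0$, data processing and the triangle inequality give
\[
\TV(\mu_0,A_\eta\#\nu_{\mathrm{pic}})\le\TV(\mu_0,q_\eta)+\TV\big(q_\eta,\Law(Z_J)\big)+\mathbb P\big(\widehat Z\ne Z_J\big).
\]
The first term is at most $d\eta$, because each coordinate is masked by time $\eta$ with probability at most $\eta$. If $Z_0\sim q_T$, Pinsker's inequality and Proposition~\ref{prop:seq} bound the second term by $\esc+\sqrt{dh(\log S+2\Lambda)/2}$. Starting from the fully masked state adds at most $de^{-T}$, since $q_T$ gives that state mass at least $1-de^{-T}$. Theorem~\ref{thm:picard} and $G\le L_\star\Lambda$ bound the third term. This proves \eqref{eq:total}.

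With the stated parameters we may take $h=1/M$, so the square root in \eqref{eq:total} is at most $\etot/\sqrt{26}$. The second and fifth terms are each at most $de^{-\Lambda}\le d\eta=\etot/5$. Thus all five terms are at most $\etot/5$.

Each of the $NK$ Picard rounds makes one parallel batch of score evaluations. It stores $O(M)$ states and proposal sets, each of $O(d)$ words. Since $\Lambda=\log(1+5d/\etot)$ and $L_\star$ is a constant, the stated complexities follow.
\end{proof}

\end{document}
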